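# Retraining on Beam Search Winners Can Drive a Frozen LLM Below Its Base Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Reweight-then-Optimize (IRO) aligns a frozen language model by alternating two steps. It runs a beam search with $K$ beams and $B$ successors per beam, guided by a weighted sum of value functions, and then fits a new value function to the responses returned. Its existing guarantee concerns an idealized softmax update. We ask whether the iteration remains a policy improvement scheme when the beam search is kept.

With exact rewards and exact regression, IRO is guaranteed never to fall below the base model if and only if $K=1$ or $B=1$. For every $K,B\ge2$ and $\epsilon>0$, there is a task with rewards in $[0,1]$ on which the base model earns at least $1-\epsilon$ and all sufficiently late iterates earn at most $\epsilon$. On another task, no iterate earns more than $\epsilon$, although a single beam can earn $1-\epsilon$. The cause is survivorship bias in the training data. Collecting the data with one beam restores a guarantee for every test-time beam width.

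## 1 Introduction

A frozen large language model (LLM) can be steered by sampling chunks of text and keeping those that a value function scores highly [1, 2]. Zhang et al. [3] iterate this idea. Each round of their IRO algorithm regresses a new value function on the outputs of the current search and adds it to the score. They interpret the procedure as policy iteration, and give a best-iterate bound for the update $\pi_{t+1}\propto\pi_t\exp(V_t/\beta_t)$. Their main experiments replace this update by beam search with $K=B=4$.

This replacement changes what the regression learns. A prefix enters the training set only when one of its continuations beats every rival beam. A risky prefix may therefore be recorded when it succeeds and omitted when it fails. If the next round trusts the inflated value, the prefix displaces the very rivals that hid its failures.

**Research Question and Contributions.** One might expect this error to correct itself, since a prefix that fills the beam is evaluated fairly in that round. This leads to our question:

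> *If the reward and every regression are exact, can retraining value functions on the winners of beam search do lasting harm?*

**(1)** The harm can be total and permanent. For every $K,B\ge2$, IRO can start from a nearly perfect base model and settle near any prescribed reward, including zero (Theorem 1).

**(2)** Early stopping does not restore near-optimality. All iterates can be nearly worthless on a task that a search with $K$ times fewer samples nearly solves (Theorem 2).

**(3)** Only the beam used in training is responsible. If the data are collected with one beam, the summed value functions can be deployed with any number of beams, with an explicit guarantee (Proposition 1).

Earlier negative results for value-guided beam search concern a fixed scorer [4, 5]. To our knowledge, this is the first result showing that exact on-policy retraining can make the search worse than no search at all. Appendix A discusses related work.

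## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Preliminaries

**The generation tree.** Fix one prompt. An *instance* is a finite rooted tree with all leaves at depth $H\ge0$. Nodes are prefixes, and edges are chunks. The base policy $\pi_{\rm base}$ gives positive probability to every child of a node. Each leaf $\tau$ has a reward $r(\tau)\in[0,1]$. Children are ordered, which orders each depth lexicographically. A number $c\in[0,1]$ also denotes the depth-zero instance with reward $c$.

**Guided generation.** Let $S$ be a score on nodes that equals $r$ on leaves, and put $U=KB$. Nodes of equal depth are *ranked* by $S$, with ties going to the lexicographically earlier node.

The procedure $\mathrm{Search}_{K,B}(S)$ starts from $K$ copies of the root. At each step, every beam member draws $B$ independent children from $\pi_{\rm base}$. The $K$ highest-ranked of these $U$ candidates, counted with multiplicity, form the next beam. At depth $H$ the highest-ranked candidate is returned. This is Algorithm 2 of [3]. Remark 4.1 treats their additional diversity-first rule.

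### 2.2 IRO with Exact Regression

Let $\pi_0=\pi_{\rm base}$, $w_t=1/\beta_t>0$ and $W_t=\sum_{i<t}w_i$. For any sequence $(x_i)$, write $\bar x_t=W_t^{-1}\sum_{i<t}w_ix_i$. With unlimited data and an unrestricted function class, the least-squares step of IRO returns a conditional mean. The iteration is then

$$
V_t(s)=\mathbb E_{\tau\sim\pi_t}[\,r(\tau)\mid \tau\text{ passes through }s\,],\qquad
\pi_{t+1}=\text{output law of }\mathrm{Search}_{K,B}(\bar V_{t+1}). \tag{1}
$$

Every leaf has positive output probability, because all candidates may coincide at every step. Hence $V_t$ is defined everywhere.

We write $J_t$, or $J_t(X)$ on instance $X$, for the expected reward of $\pi_t$. An increasing affine change of the rewards preserves all rankings and transforms each $J_t$ by the same map.

Our benchmark is the best single-beam search. Define

$$
(\mathcal Bg)(s)=\mathbb E\max_{b\le B}g(s_b),\qquad s_1,\dots,s_B\overset{\rm iid}{\sim}\pi_{\rm base}(\cdot\mid s).
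$$

Let $V^*=r$ on leaves and $V^*=\mathcal BV^*$ elsewhere. Then $J^*=V^*(\text{root})\ge J_0$ is the largest expected reward of $\mathrm{Search}_{1,B}$ over all scores.

## 3 The Proposed Algorithm

The function $V_t$ in (1) is the exact value function of $\pi_t$, viewed as an autoregressive policy. Policy improvement also needs the search to be able to reproduce that value from a prefix it commits to. With one beam it can, because the continuation from $s$ does not depend on anything outside the subtree of $s$. With several beams, $\pi_t(\cdot\mid s)$ includes conditioning on the defeat of other lineages. A search started from $s$ has no way to impose that conditioning.

We therefore remove competition between lineages during training only.

**Algorithm 1: IRO with single-beam training**

1. Set $\pi_0=\pi_{\rm base}$.
2. For $i=0,\dots,t-1$, regress $V_i$ on responses from $\pi_i$, and let $\pi_{i+1}$ be the output law of $\mathrm{Search}_{1,B}(\bar V_{i+1})$.
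3. Deploy $\mathrm{Search}_{K,B}(\bar V_t)$ with any $K\ge1$.

**Remark 3.1.** The loss, the weights and the test-time decoder are those of IRO. Each guided training response costs $K$ times fewer sampled chunks.

## 4 Theoretical Analysis

**Assumption 1.** The weights $w_t$ are bounded and $W_t\to\infty$.

This covers constant $\beta_t$ and the schedule $\beta_t\propto\sqrt{t+1}$ of [3]. Rescaling the weights does not affect (1), so we take $w_t\le1$. The assumption is in force throughout.

### 4.1 Performance Analysis of IRO with Several Beams

**Theorem 1.** *Let $K,B\ge2$. For every $c\in[0,1]$ and $\epsilon>0$, there is an instance with at most two children per node on which iteration (1) satisfies*

$$
J_0\ge1-\epsilon\qquad\text{and}\qquad |J_t-c|\le\epsilon\quad\text{for all sufficiently large }t.
$$

Taking $c=0$, the iteration permanently loses almost the whole reward range.

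The proof, in Appendix C, uses a prefix that almost always leads to a small loss and very rarely to a large prize. When this prefix is ranked first, it fills the beam and its score falls slightly. Once its score slips below a rival's, it wins almost only with the prize, and its score jumps back up. It is thus preferred in most rounds. We show how to reach this state from the base model's values, and how to compound the small losses.

**Theorem 2.** *Let $K,B\ge2$. For every $\epsilon\in(0,1)$, there is an instance on which $J^*\ge1-\epsilon$, while iteration (1) satisfies $J_t\le\epsilon$ for every $t\ge0$.*

These theorems do not contradict Theorem 1 of [3], which concerns the softmax update. They show that no such best-iterate bound extends to the beam search implementation, even with zero regression error and a base policy of full support.

### 4.2 Performance Analysis of Single-Beam Training

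**Proposition 1.** *On every instance, the training policies of Algorithm 1 satisfy $J_0\le J_1\le\cdots$. For every $t\ge1$ and every test-time width $K$, the deployed search has expected reward at least*

$$
\bar J_t\ \ge\ \max\{J_0,\ J^*-H/W_t\}.
$$

On the instances of both theorems, the deployed reward of Algorithm 1 therefore has lower limit at least $1-\epsilon$. Since $V_0$ is common to both algorithms, the proposition also shows that the first round of IRO is always safe.

When $K=1$, IRO is Algorithm 1. When $B=1$, nothing is pruned before the last step, and every guided round is Best-of-$K$. Together with Theorem 1, this gives a complete classification: **iteration (1) satisfies $J_t\ge J_0$ on all instances and in all rounds if and only if $K=1$ or $B=1$.**

**Remark 4.1 (Diversity-first selection).** Zhang et al. also favor distinct candidates over duplicates. The collapse persists under this rule for any prescribed finite number of rounds.

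To see this, fix an instance from Theorem 1 and a last round $T$. Mix the reward with a small multiple of a function that decreases strictly in lexicographic order. Up to round $T$, this preserves all rankings and removes ties between distinct prefixes. Next, attach to each chunk an independent uniform tag from $R$ values, ignored by the base policy and the reward, and break ties uniformly at random. By symmetry, the values do not depend on the tags. Duplicates occur with probability at most $HU^2/R$. By induction on the round, $J_0,\dots,J_T$ tend to their untagged values as $R\to\infty$. We do not prove the infinite-time statement for this variant.

**Remark 4.2 (Scope).** The instances in Theorems 1 and 2 depend on the weights, are very deep, and rely on rare events. They establish what can be guaranteed, not how often the effect occurs in trained LLMs.

## 5 A Numerical Example

The effect is already visible with two chunks and $K=B=4$. The first chunk is *safe* or *risky*, each with probability $1/2$. A safe response earns $1/4$. A risky response earns $1$ with probability $0.002$, and $0$ otherwise.

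Suppose safe is ranked first. A risky response with reward $0$ wins only if all 16 first candidates are risky. One with reward $1$ can win even if three are safe. Hence

$$
\Pr(r=0)=2^{-16}\,0.998^{16},\qquad
\Pr(r=1)=2^{-16}\sum_{j=0}^{3}\binom{16}{j}\bigl(1-0.998^{4(4-j)}\bigr).
$$

The other ranking is computed in the same way. To three decimals:

| Policy | Fitted value of risky | Expected reward |
|---|---|---|
| Base model | 0.002 | 0.126 |
| Search, safe ranked first | 0.875 | 0.250 |
| Search, risky ranked first | 0.032 | 0.034 |

Take $w_0=1$ and $w_1=1/2$, as in the AlpacaEval experiments of [3]. The score of risky in round 2 is $0.293>1/4$, so the first three rewards are $0.126$, $0.250$ and $0.034$. The score then oscillates around $1/4$. Risky is ranked first in a weighted fraction $(0.875-0.25)/(0.875-0.032)\approx0.74$ of all rounds.

## 6 Conclusion

Regression on the winners of a search is a policy improvement step when the search has one beam. With two or more branching beams, it can permanently erase the reward of an almost optimal base model. Single-beam training removes this failure and leaves the test-time width free. It remains open how short the horizon in Theorem 1 can be, and how the bias interacts with finite data.

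## References

[1] S. Mudgal et al. Controlled decoding from language models. ICML 2024.

[2] Z. Zhou et al. Weak-to-strong search: Align large language models via searching over small language models. NeurIPS 2024.

[3] X. Zhang et al. Aligning frozen LLMs by reinforcement learning: An iterative reweight-then-optimize approach. arXiv:2506.17828.

[4] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.

[5] G. Dalal, A. Hallak, G. Chechik, Y. Ziser. More test-time compute can hurt: Overestimation bias in LLM beam search. arXiv:2603.15377.

[6] Z. Liu et al. Evolutionary guided decoding: Iterative value refinement for LLMs. arXiv:2503.02368.

[7] Q. He et al. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672.

[8] E. Beeching, L. Tunstall, S. Rush. Scaling test-time compute with open models. Hugging Face, 2024.

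[9] S. K. S. Ghasemipour, D. Schuurmans, S. Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. ICML 2021.

[10] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[11] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[12] D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. 1996.

[13] A. Huang et al. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

[14] J. Denrell. Vicarious learning, undersampling of failure, and the myths of management. Organization Science, 2003.

[15] B. Eysenbach et al. Imitating past successes can be very suboptimal. NeurIPS 2022.

[16] K. Paster, S. McIlraith, J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. NeurIPS 2022.

## A Related Work

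**Value-guided search.** Single-beam chunk selection appears in [1], and the beam version used by IRO comes from [2]. Value functions are also retrained iteratively in [6]. Rohatgi et al. [4, Appendix C] show that beam search can be suboptimal under a fixed exact value function. Dalal et al. [5] study the harm caused by noisy scores, and He et al. [7] analyze pruning by estimated likelihood. Our results concern the feedback between the search and the scorer. Splitting a beam into independent searches is a known test-time technique [8], which Algorithm 1 applies to data collection.

**Policy improvement.** The operator $\mathcal B$ is the expected-max backup of [9]. Proposition 1 combines it with a follow-the-leader comparison [10] and the telescoping argument for natural policy gradient [11]. Oscillation of policy iteration under function approximation is classical [12], whereas (1) has no approximation error. Huang et al. [13] show that exact policy gradient can stall for exponentially long while its reward increases. In Theorem 1 the reward falls and does not recover.

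**Learning from selected outcomes.** It is an old observation that risky strategies look too good in a sample of survivors [14]. The closest results in reinforcement learning concern outcome-conditioned imitation. Eysenbach et al. [15] show that iterating it can lower the return on a task, through averaging across tasks. Paster et al. [16] trace its failures to stochastic transitions. Our setting has one task and deterministic transitions, and the search itself creates the bias.

## B Proof of Proposition 1

Let $(\Pi_tg)(s)$ be the expectation of $g$ at the child that the round-$t$ training policy selects from $s$. With one beam, these kernels are the conditional laws of the output, so $V_t=\Pi_tV_t$ at non-leaf nodes.

Put $F_t=\sum_{i<t}w_iV_i$, with $F_0=0$. We have $\Pi_tg\le\mathcal Bg$ for every $g$, with equality for $g=F_t$. Therefore

$$
\mathcal BF_t+w_tV_t=\Pi_tF_{t+1}\le\mathcal BF_{t+1}=\Pi_{t+1}F_{t+1}\le\mathcal BF_t+w_t\Pi_{t+1}V_t. \tag{2}
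$$

Thus $V_t\le\Pi_{t+1}V_t$. Backward induction on depth gives $V_t\le V_{t+1}$, and hence $\Pi_{t+1}V_t\le V_{t+1}$. Summing (2) and using $\sum_iw_i(V_{i+1}-V_i)\le1$, we obtain

$$
\bar V_t\le\mathcal B\bar V_t\le\bar V_t+1/W_t. \tag{3}
$$

The right inequality and backward induction give $J^*\le\bar J_t+H/W_t$. Monotonicity gives $\bar J_t\ge J_0$.

In the deployed search, the best new candidate scores at least as high as the best child of the current best beam member. By the left inequality in (3), the largest score in the beam is a submartingale. It starts at $\bar J_t$ and ends at the output reward. ∎

## C Proofs of Theorems 1 and 2

Fix $K,B\ge2$ and let $\ell=\lceil\log_BK\rceil$, so that $B^{\ell-1}<K\le B^\ell$. We first define two constructions. Their properties are Lemmas 1–5 in Appendix D, which do not depend on the theorems.

### C.1 Constructions

A *module* is a finite tree with base probabilities whose leaves, called *exits*, have a common depth. To *attach* instances to the exits, follow each exit by a deterministic path of $\ell$ edges and then by its instance. Equalize the horizons by adding deterministic paths below the leaves. By Lemma 1, each attached instance evolves under (1) exactly as it would alone.

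**The gate.** Given $\xi\in(0,1)$, fix $m$ and $v$ with $(1-v)^m\le\xi$ and $mv^2\le\xi$. For example, take $v=m^{-2/3}$ with $m$ large.

For instances $X$ and $Y$, put $G_0=Y$. Let $G_j$ be the one-step module whose first exit has probability $v$ and carries $X$, and whose second exit carries $G_{j-1}$. Define $\mathrm{Gate}_\xi(X,Y)=G_m$. The base model nearly always ends in $X$, while the search can reach either instance with high probability.

**The lottery.** Given $p\in(0,1)$, set $\rho_\ell=p$ and define, working backward,

$$
\delta_j=\frac{p\,\rho_j}{2\ell+2+U^2}\quad(0\le j\le\ell),\qquad \rho_{j-1}=p\,\delta_j^{\,U}\quad(1\le j\le \ell). \tag{4}
$$

Write $u=\delta_0$ and $a=1-(1-u)^U$. Since $U\ge4$,

$$
\delta_j\le\tfrac1{20},\qquad \textstyle\sum_j\delta_j\le p,\qquad U^2u\le p,\qquad 3u\le a\le p. \tag{5}
$$

The module has levels $0,\dots,\ell$, followed by the exits. Children are listed in tie-breaking order.

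- The root has children $n_0$ and $l_0$, where $l_0$ has probability $u$.
- For $1\le j\le\ell$, the only child of $l_{j-1}$ is $l_j$. The children of $n_{j-1}$ are $n_j$ and a *dip*, where the dip has probability $\delta_j$.
- Each dip continues deterministically to an exit.
- The only child of $n_\ell$ is the *normal* exit.
- The children of $l_\ell$ are the *prize* exit, with probability $p$, and the *miss* exit.

The instance $\mathrm{Lot}_p(N,D,M,P)$ carries $N$ at the normal exit, $D$ at every dip exit, $M$ at the miss and $P$ at the prize.

Let $L_t$ be the common value of $V_t(l_0),\dots,V_t(l_\ell)$, and put

$$
\Delta_t=\sum_{i<t}w_i\bigl(L_i-J_i(N)\bigr).
$$

Call round $t\ge1$ *on* if $\Delta_t>0$, and *off* otherwise.

### C.2 Proof of Theorem 1

For $c\in[0,1]$, let $f(c)$ be the supremum of the numbers $A$ with the following property. For every $\xi>0$, some instance with at most two children per node has $J_0\ge A-\xi$ and $|J_t-c|\le\xi$ for all large $t$. The number $A=f(c)$ itself has this property, and we call a corresponding instance a *$\xi$-witness for $c$*. Constant instances give $c\le f(c)\le1$. It suffices to prove that $f=1$ on $(0,1)$.

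Let $z_-<z_+$ be the constants of Lemma 5. Fix $\eta\in(0,1/4)$, and choose

$$
\alpha=\frac{\eta(z_+-z_-)}4,\qquad 0<\gamma\le\min\Bigl\{\frac\alpha2,\frac{\eta}{100}\Bigr\},\qquad p=\frac{\gamma}{100U}.
$$

Let $u$ and $a$ be the lottery constants for this $p$. We claim that, for $c\in[\eta,1-\eta]$ and $x=c+2u\gamma$,

$$
f(c)\ \ge\ (1-u)f(x)+uf(x-\gamma). \tag{6}
$$

**The instance.** Fix $0<\xi\le u\gamma/100$. Let $N$ and $X$ be $\xi$-witnesses for $x$ and $x-\gamma$, both within $\xi$ of their targets from round $t_0\ge1$ on. Let $D$ be $N$ with its rewards multiplied by $1-\xi$.

For a round $T$ chosen below, take the instance from Lemma 5 and transform its rewards by

$$
r\mapsto x+\frac\eta2\Bigl(r-\frac{z_++z_-}2\Bigr).
$$

The resulting instance $Z$ has rewards in $[0,1]$ and satisfies

$$
J_t(Z)\ge x+\alpha\quad(1\le t\le T),\qquad \limsup_t\bar J_t(Z)\le x-\alpha. \tag{7}
$$

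Put $M=\mathrm{Gate}_\xi(X,Z)$ and $G=\mathrm{Lot}_p(N,D,M,1)$. The standing hypotheses of Lemma 4 hold, since $J_i(D)=(1-\xi)J_i(N)$ and the prize is worth $1$.

**Step 1: the lottery switches on.** For $t_0\le i\le T$, we have $J_i(Z)-J_i(X)\ge\alpha$. Hence $\bar J_t(Z)-\bar J_t(X)\ge\alpha/2$ from some round independent of $T$ up to round $T$. By Lemma 2(b), there is $t_1\ge t_0$, independent of $T$, such that $J_t(M)\ge x+\alpha-\xi$ for $t_1\le t\le T$.

In these rounds, Lemma 4(a) gives $L_t-J_t(N)\ge\alpha-2\xi\ge\alpha/2$. Thus

$$
\Delta_T\ge-W_{t_1}+\tfrac\alpha2\,(W_T-W_{t_1}).
$$

Fix $T>t_1$ so large that $\Delta_T>0$ and $\xi W_T\bar J_T(N)>1$. This is possible because $J_t(N)\ge x-\xi>0$ for $t\ge t_0$.

**Step 2: its score never falls to that of the dips.** We show by induction that $\Delta_t\ge-1$ for all $t\ge T$. Suppose this holds at $t$. Since $W_t\bar J_t(N)$ is nondecreasing,

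$$
W_t\bigl(\bar L_t-\bar J_t(D)\bigr)=\Delta_t+\xi W_t\bar J_t(N)>0.
$$

Also $\bar J_t(N)<1$, since $J_{t_0}(N)<1$. If round $t$ is off, Lemma 4(c) therefore gives

$$
L_t-J_t(N)\ge1-p-x-\xi\ge\eta-3\gamma\ge50\gamma, \tag{8}
$$

so $\Delta_{t+1}\ge\Delta_t$. If round $t$ is on, then $\Delta_{t+1}>-w_t\ge-1$. This completes the induction, and (8) holds in every off round from $T$ onward.

**Step 3: the search keeps choosing the miss after it loses value.** By (7),

$$
\limsup_t\bigl(\bar J_t(Z)-\bar J_t(X)\bigr)\le-\alpha+\gamma+\xi<0.
$$

Lemma 2(b) gives $|J_t(M)-(x-\gamma)|\le2\xi$ for all large $t$. In late on rounds, Lemma 4(a,b) then yields

$$
-1.1\gamma\le L_t-J_t(N)\le-0.9\gamma.
$$

By (8) and Lemma 4(d), the off rounds have weighted upper density at most $1.1/51.1<0.03$.

In a late on round,

$$
J_t(G)=(1-a)V_t(n_0)+aL_t\le J_t(N)-0.9a\gamma.
$$

In a late off round, every exit except the prize is worth at most $J_t(N)$. Hence $J_t(G)\le J_t(N)+aUp=J_t(N)+0.01a\gamma$. Averaging and using $a\ge3u$,

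$$
\limsup_t\bar J_t(G)\le x+\xi-0.8a\gamma\le c+(2+0.01-2.4)u\gamma<c. \tag{9}
$$

**Step 4: removing the oscillation.** By (9) and Lemma 2(b), the instance $\mathrm{Gate}_\xi(G,c)$ has $|J_t-c|\le\xi$ for all large $t$. Its base reward is at least

$$
J_0(G)-\xi\ \ge\ (1-u)J_0(D)+uJ_0(M)-\xi\ \ge\ (1-u)f(x)+uf(x-\gamma)-3\xi.
$$

Every node has at most two children. Letting $\xi\to0$ proves (6).

**Step 5: compounding.** Start a random walk $(c_k)$ at $c\in(\eta,1-\eta)$. Its steps are $2u\gamma$ with probability $1-u$ and $2u\gamma-\gamma$ with probability $u$. Stop it on leaving $[\eta,1-\eta]$, which happens almost surely. The stopped walk stays in $[0,1]$, and $f(c_k)$ is a bounded submartingale by (6).

The process $e^{-c_k/\gamma}$ is a supermartingale, because $e^{-2u}(1+(e-1)u)\le1$. So the walk exits below $\eta$ with probability at most $e^{-(c-\eta)/\gamma}$. At an upper exit, $f\ge1-\eta$. Optional stopping gives

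$$
f(c)\ge(1-\eta)\bigl(1-e^{-(c-\eta)/\gamma}\bigr).
$$

Let $\gamma\to0$ and then $\eta\to0$. ∎

### C.3 Proof of Theorem 2

Theorem 1 gives an instance $Y$ and a round $T$ with $J^*(Y)\ge J_0(Y)\ge1-\epsilon/2$ and $J_t(Y)\le\epsilon/2$ for $t\ge T$. Apply Lemma 3 to $Y$ and $T$, with $\eta=\epsilon/2$. ∎

## D Auxiliary Lemmas

**Lemma 1 (Composition).** *Attach an instance $X_e$ to each exit $e$ of a module. In every round $t\ge1$, the output passes through the highest-ranked exit generated as a candidate. Moreover, $V_t(e)=J_t(X_e)$ for all $t\ge0$.*

*Proof.* Each $V_t$ is constant along a deterministic path, because the conditioning event does not change. Lexicographic order is inherited along such paths too. In particular, padding below the leaves changes neither the winner nor any value.

After the exits, the highest-ranked candidate stays highest for $\ell$ steps. At each step, its number of copies is multiplied by $B$, up to the cap $K$. The beam therefore reaches $K$ copies of the root of the corresponding $X_e$, and the rest of the run is a fresh search on $X_e$. By induction on $t$, the scores and conditional output laws in that subtree are those of $X_e$ alone. ∎

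**Lemma 2 (Gate).** *We have $J_t(\mathrm{Gate}_\xi(X,Y))=(1-\kappa_t)J_t(X)+\kappa_tJ_t(Y)$ for some $\kappa_t\in[0,1]$, and the following hold.*

*(a) If $J_i(Y)\le J_i(X)$ for all $i<t$, then $\kappa_t\le\xi$. In particular, $\kappa_0\le\xi$.*

*(b) Given $t_0\ge1$ and $\sigma>0$, there is $t_1$, independent of $X$, $Y$ and $T\le\infty$, with this property. If $\bar J_t(Y)-\bar J_t(X)\ge\sigma$ for $t_0\le t\le T$, then $\kappa_t\ge1-\xi$ for $t_1\le t\le T$. If the difference is instead at most $-\sigma$ for $t_0\le t\le T$, then $\kappa_t\le\xi$ for $t_1\le t\le T$.*

*(c) $J^*(\mathrm{Gate}_\xi(X,Y))\ge J^*(Y)-\xi$.*

*Proof.* Let $e_t=J_t(Y)-J_t(X)$. By Lemma 1, $J_t(G_j)-J_t(X)=\kappa_t^{(j)}e_t$, where $\kappa_t^{(0)}=1$ and each stage contributes one factor. At $t=0$ this factor is $1-v$. At $t\ge1$, the factor for stage $j$ is $1-v^U$ if

$$
\sum_{i<t}w_i\kappa_i^{(j-1)}e_i>0, \tag{10}
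$$

and $(1-v)^U$ otherwise. Since $(1-v)^m\le\xi$, this proves (a).

For (b), use induction on $j$. Suppose $\kappa_i^{(j-1)}$ equals a constant $k>0$ for $t'\le i\le T$, where $t'\ge t_0$. For $t'\le t\le T$, the sum in (10) differs from $kW_t\bar e_t$ by at most $W_{t'}$. It therefore has the sign of $\bar e_t$ once $k\sigma W_t>W_{t'}$. This threshold does not depend on $X$, $Y$ or $T$. After $m$ stages, $\kappa_t$ equals $(1-v^U)^m\ge1-\xi$ in the first case, and $(1-v)^{Um}\le\xi$ in the second.

For (c), a single beam that always prefers the second exit reaches $Y$ with probability $(1-v^B)^m\ge1-\xi$. ∎

**Lemma 3 (Delay).** *For every instance $Y$, round $T$ and $\eta\in(0,1/2)$, there is an instance $Y'$ with*

$$
J_t(Y')\le\eta\ \ (t\le T),\qquad J_t(Y')\le\max\{\eta,J_t(Y)\}\ \ (t\ge0),\qquad J^*(Y')\ge J^*(Y)-\eta.
$$

*If $Y$ is the constant $1$, then also $J_0(Y')>0$ and $J_t(Y')\ge1-\eta$ for all large $t$.*

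*Proof.* Put $\xi=\eta/(T+1)$, $Y_0=Y$, $Y_{k+1}=\mathrm{Gate}_\xi(k\xi,Y_k)$ and $Y'=Y_{T+1}$.

We claim that $J_t(Y_k)\le k\xi$ for $t<k$. This is vacuous for $k=0$. If it holds for $k$, then Lemma 2(a) applies to $Y_{k+1}$ in every round $t\le k$, and gives $J_t(Y_{k+1})\le(k+1)\xi$. This proves the first bound.

The second bound holds because each gate takes a convex combination, and the third follows from Lemma 2(c). If $Y=1$, induction with Lemma 2(b) gives $J_t(Y_k)\ge1-k\xi$ for large $t$, since $1-k\xi>k\xi$. Finally, $J_0(Y')>0$ because the base policy has full support. ∎

**Lemma 4 (Lottery).** *In $\mathrm{Lot}_p(N,D,M,P)$, suppose $J_i(D)\le J_i(N)$ and $J_i(M)\le J_i(P)$ for all $i$.*

*(a) In every round, $J_t(M)\le L_t\le J_t(P)$ and*

$$
J_t(D)\le V_t(n_0)\le\dots\le V_t(n_\ell)=J_t(N).
$$

*The output passes through the prize with probability at most $aUp$.*

*(b) In an on round, the output passes through $l_0$ exactly when $l_0$ is generated, which has probability $a$. Moreover, $L_t\le J_t(M)+Up$.*

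*(c) In an off round with $\bar J_t(P)>\bar J_t(N)$ and $\bar L_t>\bar J_t(D)$, we have $L_t\ge J_t(P)-p$.*

*(d) Suppose that for all large $t$, the difference $L_t-J_t(N)$ is at least $g>0$ in off rounds and lies in $[-g',0]$ in on rounds. Then*

$$
\limsup_t\ \frac1{W_t}\sum_{i<t,\ i\text{ off}}w_i\ \le\ \frac{g'}{g+g'}.
$$

*Proof.* (a) The value $L_t$ is a convex combination of $J_t(M)$ and $J_t(P)$. Likewise, $V_t(n_{j-1})$ is a convex combination of $V_t(n_j)$ and $J_t(D)$, which gives the chain by backward induction. Reaching the prize requires generating $l_0$, and then succeeding in one of at most $U$ draws of probability $p$.

By this chain and the tie-breaking order, $n_j$ outranks all dip paths in every round.

(b) In an on round, $l_j$ is the highest-ranked node at each level. One copy of $l_0$ thus becomes $K$ copies of $l_\ell$. A prize is then drawn with probability at most $Up$.

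(c) Under the hypotheses, $l_j$ outranks all dip paths, and the prize is the highest-ranked exit. The normal exit outranks the miss, because $\bar J_t(M)\le\bar L_t\le\bar J_t(N)$.

We use the following fact.

$(*)$ *Given any history whose level-$j$ beam contains $l_j$, the prize wins with probability at least $\rho_j$.*

For $j=\ell$, a designated child of $l_\ell$ is the prize with probability $p$. For $j<\ell$, no copy of $n_{j+1}$ is generated with probability at least $\delta_{j+1}^U$. In that case the $l$-path survives to level $\ell$, which proves $(*)$.

Now suppose the miss wins. Then the beam contains $l_j$ at every level $j$, and it does not contain $n_\ell$. Let $j^*$ be the first level $j$ whose beam contains no $n_j$. There are two cases.

*Case 1: no copy of $n_{j^*}$ was generated.* Let $E_j$ be the event that the miss wins in this way with $j^*=j$. For $j\ge1$, condition on a history whose level-$(j-1)$ beam contains $l_{j-1}$ and exactly $k\ge1$ copies of $n_{j-1}$. For $j=0$, put $k=K$.

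No copy of $n_j$ is generated with probability $\delta_j^{kB}$. Exactly one is generated with probability at least

$$
(1-\delta_j)\delta_j^{kB-1}\ge\frac{\delta_j^{kB}}{2\delta_j}.
$$

In the latter event, $l_j$ is a candidate and at most one candidate outranks it. Since $K\ge2$, it is retained. Applying $(*)$ and summing over histories gives

$$
\Pr(E_j)\le\frac{2\delta_j}{\rho_j}\Pr(\text{prize wins}).
$$

*Case 2: a copy of $n_{j^*}$ was generated but pruned.* Call this event $E'$. At least $K$ candidates outrank $n_{j^*}$, and they must all be copies of $l_{j^*}$. Hence $\bar L_t>\bar V_t(n_{j^*})\ge\bar V_t(n_0)$. Because the round is off, this forces $j^*<\ell$.

One copy of $l_0$ yields at most $B^{j^*}<K$ copies of $l_{j^*}$. So at least two copies of $l_0$ were generated, and $\Pr(E')\le U^2u^2$. If $E'$ is possible, then $l_0$ outranks $n_0$, and $(*)$ gives $\Pr(\text{prize wins})\ge u\rho_0$. Therefore

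$$
\Pr(E')\le\frac{U^2\delta_0}{\rho_0}\Pr(\text{prize wins}).
$$

By (4), the two cases together give $\Pr(\text{miss wins})\le p\Pr(\text{prize wins})$. Conditional on passing through $l_0$, the output thus takes the prize with probability at least $1-p$. This proves (c).

(d) For large $t$, the sequence $\Delta_t$ increases only from a nonpositive value, and then by at most $1$. It is therefore bounded above. Summing its increments gives

$$
g\sum_{i<t,\ i\text{ off}}w_i-g'\sum_{i<t,\ i\text{ on}}w_i\le O(1).
$$

Divide by $W_t$. ∎

**Lemma 5 (A late fall of fixed size).** *There are constants $0<z_-<z_+<1$, depending only on $K$ and $B$, such that for every $T$ some instance with at most two children per node satisfies*

$$
J_t\ge z_+\quad(1\le t\le T),\qquad \limsup_t\bar J_t\le z_-.
$$

*Proof.* Let $P$ be the instance that Lemma 3 gives for $Y=1$, $\eta=1/10$ and $T$. Use $\mathrm{Lot}_p(1/8,0,0,P)$ with $p=1/(1000U)$. In this proof, $u$ and $a$ refer to this value of $p$.

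Let $z$ be the expected output reward when the level-$0$ beam consists of $K$ copies of $n_0$. The $n$-path always outranks the dips, so $z$ depends on neither $t\ge1$ nor $T$. By (5), $(1-p)/8\le z\le1/8$.

*Early rounds.* For $i\le T$,

$$
V_i(n_0)\ge(1-a)(1-p)/8>1/10\ge J_i(P)\ge L_i.
$$

So $n_0$ outranks $l_0$ in rounds $1,\dots,T$. Since $U-1\ge K$, it fills the beam unless at least two copies of $l_0$ are generated. Hence

$$
J_t\ge z-U^2u^2\ge z-u/20=:z_+.
$$

*Late rounds.* Eventually $J_t(P)\ge0.9$ and $\bar J_t(P)>1/8$. Also $\bar L_t>0$, because $L_0=pJ_0(P)>0$. By Lemma 4(b,c), the difference $L_t-1/8$ lies in $[-1/8,0]$ in late on rounds and is at least $3/4$ in late off rounds. Lemma 4(d) bounds the weighted upper density of off rounds by $1/7$.

In an on round, $J_t\le(1-a)z+aUp$. In an off round, $J_t\le(1-a)z+a/8+aUp$. Therefore

$$
\limsup_t\bar J_t\le z-a\Bigl(z-\frac1{56}-\frac1{1000}\Bigr)\le z-\frac u{10}=:z_-.
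$$

Neither $z_+$ nor $z_-$ depends on $T$. ∎
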